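\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}

\title{A short proof of the convergence of the learning curve for Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IMSE}{\mathrm{IMSE}}

\begin{document}

\maketitle

\section{Abstract}

We study the mean squared error of Gaussian process regression when the design is random and the noise variance grows linearly with the number of observations. Le Gratiet and Garnier expressed its limit as a series in the eigenvalues and eigenfunctions of the kernel. We give a short proof of their theorem. The gap between the mean squared error and its limit is exactly the covariance between the prediction error and the error of one Monte-Carlo integral. The theorem then follows from the strong law of large numbers for real random variables. The argument needs no truncation, no matrix inversion lemma and no convergence of operators. It gives almost sure convergence for degenerate and non-degenerate kernels at once, and an error bound for finite designs.

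\paragraph{Keywords:} Gaussian process regression, learning curves, equivalent kernel, Monte-Carlo integration.

\section{Introduction}

Gaussian process regression predicts an unknown function from noisy values and attaches a mean squared error to each prediction. The learning curve records how the spatial average of this error depends on the data size \cite{RW06}. When a fixed simulation budget is shared between $n$ points, each observation has a noise variance of the form $n\tau$, and the mean squared error has a non-trivial limit as $n\to\infty$.

The formula for the limiting learning curve first appeared as a bound and as an approximation \cite{OV99,SH02}. Le Gratiet and Garnier \cite[Theorem 1]{LG12} proved the convergence of the mean squared error for bounded continuous kernels in any dimension. They obtained it almost surely for degenerate kernels, which have finitely many non-zero eigenvalues, and in probability for non-degenerate ones. Their lower bound comes from a truncation of the kernel. Their upper bound comes from a Neumann expansion of the inverse covariance matrix, whose terms are multiple series that have to be estimated separately.

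The shortest proof that we know of comes from the literature on kernel methods. It has five steps. One introduces the reproducing kernel Hilbert space $\mathcal H$ of the kernel $k$, with its covariance operator $C$ and the empirical version $C_n$. An operator form of the matrix inversion lemma turns the mean squared error into $\tau\langle k(x,\cdot),(C_n+\tau)^{-1}k(x,\cdot)\rangle_{\mathcal H}$. A law of large numbers or a concentration inequality for operators gives $C_n\to C$. A perturbation bound transfers this to the inverses. Finally, $C$ is diagonalized in $\mathcal H$ to identify the limit. See \cite[Sections 2.3 and 2.4]{PBV18} and \cite{RCCR18} for this approach in the language of Christoffel functions and leverage scores.

A related approach views the posterior covariance as the error of a noiseless kernel ridge regression \cite{YBP17}. Such a regression can be compared with its population version through an $\mathcal H$-valued empirical mean and a bound on a regularized inverse \cite{SZ07,DP21}. This is the earlier work closest to ours: the variance $v_n$ below equals the squared $\mathcal H$-norm of the residual in \cite[Definition 5.1]{DP21} for the target function $k(x,\cdot)$. We also borrow two classical objects. Our weight function $w$ is the equivalent kernel \cite{Si84,SW05}, and our average $Y_n$ is the random-design estimator of the integral of a process studied in \cite{SC82}.

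The contribution of this paper is a proof that works directly with the random variables of the model. Adding two covariances gives an exact expression for the gap between the mean squared error and its limit, and the scalar law of large numbers shows that it tends to zero. The space $\mathcal H$ and its operators do not appear, and no inverse has to be rewritten, expanded or bounded. We obtain almost sure convergence for all the kernels of \cite{LG12}. This is more than is stated there, but the operator approach also yields it, so our claim concerns the proof.

Section \ref{model} recalls the model. Section \ref{convergence} states the theorem, outlines the argument and draws the consequences for the learning curve. The complete proof is in Appendix \ref{A_proof}.

\section{Gaussian process regression}\label{model}

Let $Z$ be a centered Gaussian process on $\mathbb{R}^d$ with covariance kernel $k$. The design $(x_i)_{i\geq1}$ is a sequence of independent points with common law $\mu$. For a fixed $\tau>0$, the data at stage $n$ are $Z(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the $\varepsilon_i$ are independent with law $\mathcal N(0,n\tau)$. The process, the noise and the design are independent. We write $\E$ for the expectation over the process and the noise with the design held fixed, and $\E_\mu$ for the expectation over the design.

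Let $K=[k(x_i,x_j)]_{1\leq i,j\leq n}$ and $k(x)=[k(x,x_i)]_{1\leq i\leq n}$. The weights $a=(a_i)_{1\le i\le n}$ of the Best Linear Unbiased Predictor (BLUP) of $Z(x)$ and its prediction error $R$ are defined by:
\begin{equation}\label{BLUP}
(K+n\tau I)\,a=k(x),\qquad R=Z(x)-\sum_{i=1}^n a_i\big(Z(x_i)+\varepsilon_i\big).
\end{equation}
Its Mean Squared Error (MSE) is:
\begin{equation}\label{MSE}
\sigma_n^2(x)=\E[R^2]=k(x,x)-k(x)^T(K+n\tau I)^{-1}k(x),
\end{equation}
and the learning curve is the integrated error $\IMSE_n=\int\sigma_n^2(x)\,d\mu(x)$.

For every $y$ we have $\E[RZ(y)]=k(x,y)-a^Tk(y)$. Taking $y=x$ and then $y=x_i$, we get from (\ref{BLUP}) and (\ref{MSE}):
\begin{equation}\label{normal}
\E[RZ(x)]=\sigma_n^2(x),\qquad \E[RZ(x_i)]=n\tau a_i .
\end{equation}

\section{Convergence of the learning curve}\label{convergence}

As in \cite{LG12}, we assume that $k$ is continuous and that $\kappa=\sup_y k(y,y)$ is finite, and we start from the Mercer expansion:
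\begin{equation}\label{mercer}
k(y,y')=\sum_{p\geq0}\lambda_p\phi_p(y)\phi_p(y'),\qquad y,y'\in D.
\end{equation}
Here the $\phi_p$ are orthonormal eigenfunctions in $L^2_\mu$ of the operator $Tf=\int k(\cdot,y)f(y)\,d\mu(y)$, and the $\lambda_p\geq0$ are the eigenvalues. When $\lambda_p>0$ we take the continuous version $\phi_p=T\phi_p/\lambda_p$, and terms with $\lambda_p=0$ are omitted from all sums. The set $D$ is any Borel set with $\mu(D)=1$ on which (\ref{mercer}) holds pointwise. Mercer's theorem, in its form for non-compact domains \cite{SS12}, says that under our assumptions the support of $\mu$ is such a set. The domain is left implicit in \cite{LG12}; if the expansion holds everywhere, we take $D=\mathbb{R}^d$.

\begin{theo}\label{theo1}
Let $k$ be a continuous covariance kernel on $\mathbb{R}^d$, degenerate or not, with $\sup_y k(y,y)<\infty$ and Mercer expansion (\ref{mercer}). Let $(x_i)_{i\geq1}$ be independent points with law $\mu$, and let $\tau>0$. For every $x\in D$, the MSE (\ref{MSE}) satisfies:
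\begin{equation}\label{limit}
\sigma_n^2(x)\stackrel{n\to\infty}{\longrightarrow}\sigma_\infty^2(x):=\sum_{p\geq0}\frac{\tau\lambda_p}{\tau+\lambda_p}\,\phi_p(x)^2
\end{equation}
almost surely with respect to the design, and hence in probability.
\end{theo}

\emph{Sketch of Proof.} Consider the equivalent kernel at $x$, the integral of $Z$ against it, and the Monte-Carlo estimate of this integral:
\begin{displaymath}
w(y)=\sum_{p\geq0}\frac{\lambda_p}{\tau+\lambda_p}\phi_p(x)\phi_p(y),\qquad
Y=\int wZ\,d\mu,\qquad
Y_n=\frac1n\sum_{i=1}^n w(x_i)Z(x_i).
\end{displaymath}
The covariance of $Z(x)-Y$ with $Z(y)$ is $\tau w(y)$. Together with (\ref{normal}), this gives the identity:
\begin{equation}\label{identity}
\sigma_n^2(x)-\sigma_\infty^2(x)=\E\big[R\,(Y-Y_n)\big].
\end{equation}
By the law of large numbers, $Y-Y_n$ tends to zero almost surely. Given the design it is Gaussian, so its variance also tends to zero, and the Cauchy-Schwarz inequality concludes. Appendix \ref{A_proof} gives all the details. $\blacksquare$

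\paragraph{Remark 1} The proof uses only the expansion (\ref{mercer}), the orthonormality of the $\phi_p$ and the finiteness of $\sum_p\lambda_p=\int k(y,y)\,d\mu(y)$. It applies unchanged to unbounded or discontinuous kernels with these properties.

\paragraph{Remark 2} The restriction to points where (\ref{mercer}) holds is necessary. Take $k(y,y')=\max(1-|y-y'|,0)$, $\mu$ uniform on $[0,1]$ and $x=3$. Then $\sigma_n^2(x)=1$ for all $n$, whereas the series in (\ref{limit}) is zero.

Theorem \ref{theo1} nevertheless determines the limit at every $x\in\mathbb{R}^d$. The mean square integrals $\lambda_p^{-1/2}\int Z\phi_p\,d\mu$ are orthonormal, and their covariances with $Z(y)$ are $\sqrt{\lambda_p}\phi_p(y)$. The orthogonal projection of $Z$ on their closed span therefore has the covariance $k_0(y,y')=\sum_p\lambda_p\phi_p(y)\phi_p(y')$ on all of $\mathbb{R}^d$. This kernel is bounded and continuous, since a projection is a contraction. Moreover, $k-k_0$ is a covariance kernel with zero variance on $D$, so $k(x,y)=k_0(x,y)$ whenever $y\in D$. Almost surely, replacing $k$ by $k_0$ thus changes only the term $k(x,x)$ in (\ref{MSE}). Theorem \ref{theo1} applied to $k_0$ gives $\sigma_n^2(x)\to\sigma_\infty^2(x)+k(x,x)-k_0(x,x)$ almost surely. Hence (\ref{limit}) holds at $x$ if and only if the Mercer expansion holds at $(x,x)$.

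\bigskip

Integrating in $x$, we recover \cite[Theorem 2]{LG12}, again with almost sure convergence.

\begin{theo}\label{theo2}
Under the assumptions of Theorem \ref{theo1}, we have almost surely:
\begin{displaymath}
\IMSE_n\stackrel{n\to\infty}{\longrightarrow}\IMSE_\infty:=\sum_{p\geq0}\frac{\tau\lambda_p}{\tau+\lambda_p}.
\end{displaymath}
\end{theo}

\emph{Proof.} By Theorem \ref{theo1} and Fubini's theorem, for almost every design, (\ref{limit}) holds at $\mu$-almost every $x$. Since $0\leq\sigma_n^2\leq\kappa$, dominated convergence gives $\IMSE_n\to\int\sigma_\infty^2\,d\mu$. This integral equals $\IMSE_\infty$ because $\int\phi_p^2\,d\mu=1$. $\blacksquare$

\bigskip

The identity (\ref{identity}) also controls the relative error for a finite design.

\begin{prop}\label{prop1}
Under the assumptions of Theorem \ref{theo1}, for all $n\geq1$ and $x\in D$:
\begin{align*}
\E_\mu\Big[\big(\sigma_n(x)-\sigma_\infty(x)\big)^2\Big]&\leq\frac{\kappa}{n\tau}\,\sigma_\infty^2(x),\\
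\E_\mu\Big[\big(\sqrt{\IMSE_n}-\sqrt{\IMSE_\infty}\big)^2\Big]&\leq\frac{\kappa}{n\tau}\,\IMSE_\infty .
\end{align*}
\end{prop}

\emph{Proof.} Let $v_n=\E[(Y-Y_n)^2]$. By (\ref{identity}) we have $|\sigma_n^2(x)-\sigma_\infty^2(x)|\leq\sigma_n(x)\sqrt{v_n}$, which implies $|\sigma_n(x)-\sigma_\infty(x)|\leq\sqrt{v_n}$. We exchange $\E_\mu$ and $\E$ and bound the variance of a Monte-Carlo average in the usual way (compare \cite{SC82} and \cite[Theorem 5.6]{DP21}):
\begin{displaymath}
\E_\mu[v_n]\leq\frac1n\,\E\int w^2Z^2\,d\mu\leq\frac{\kappa}{n}\sum_{p\geq0}\Big(\frac{\lambda_p}{\tau+\lambda_p}\Big)^2\phi_p(x)^2\leq\frac{\kappa}{n\tau}\,\sigma_\infty^2(x).
\end{displaymath}
This proves the first bound. The second follows by integration in $x$ and the triangle inequality in $L^2_\mu$. $\blacksquare$

\paragraph{Remark 3} In Proposition \ref{prop1}, $\tau$ may depend on $n$. For a non-zero operator $T$, the ratio $\IMSE_n/\IMSE_\infty$ tends to one in probability as soon as $n\tau\to\infty$. Any decay rate of $\IMSE_\infty$ for small $\tau$ is therefore shared by the learning curve in this regime.

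\section{Conclusion}

The theorem of Le Gratiet and Garnier reduces to the convergence of a single Monte-Carlo integral, that of the process against the equivalent kernel. The reduction is the identity (\ref{identity}), which holds for each fixed design in $D$ and makes no distinction between degenerate and non-degenerate kernels. The randomness of the design enters only afterwards. The strong law gives the almost sure limit, and the Monte-Carlo variance gives the bound for finite $n$.

\appendix

\section{Proof of the main theorem}\label{A_proof}

Fix $x\in D$. After discarding a null set of designs, we may assume that all the $x_i$ lie in $D$.

\subsection{Proof of Theorem \ref{theo1}: the equivalent kernel}

The MSE (\ref{MSE}) depends on the process only through $k$. We may therefore take for $Z$ the Karhunen-Lo\`eve series built on a sequence $\xi=(\xi_p)_p$ of independent $\mathcal N(0,1)$ variables, independent of the design and the noise. For $y\in D$, set:
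\begin{displaymath}
Z(y)=\sum_{p}\sqrt{\lambda_p}\,\xi_p\,\phi_p(y),\qquad
w(y)=\sum_{p}c_p\,\phi_p(y),\qquad
c_p=\frac{\lambda_p\phi_p(x)}{\tau+\lambda_p}.
\end{displaymath}
By (\ref{mercer}), the second series converges absolutely, and the first converges almost surely and in mean square and has covariance $k$. We put $Z(y)=0$ where the series diverges, so that $Z$ is jointly measurable in $(\xi,y)$. Note that $\tau w(x)=\sigma_\infty^2(x)$.

We have $\sum_p c_p^2\leq w(x)<\infty$ and $\E\sum_p\lambda_p\xi_p^2=\int k(y,y)\,d\mu(y)<\infty$. So, for almost every $\xi$, the two series converge in $L^2_\mu$ as well as $\mu$-almost everywhere. Then $wZ$ is $\mu$-integrable, and Parseval's identity gives:
\begin{displaymath}
Y:=\int wZ\,d\mu=\sum_p c_p\sqrt{\lambda_p}\,\xi_p .
\end{displaymath}
Since $\lambda_p(\phi_p(x)-c_p)=\tau c_p$, we obtain for all $y\in D$:
\begin{equation}\label{cov}
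\E\big[(Z(x)-Y)\,Z(y)\big]=\sum_p\lambda_p\big(\phi_p(x)-c_p\big)\phi_p(y)=\tau w(y).
\end{equation}

\subsection{Proof of Theorem \ref{theo1}: the identity for $\sigma_n^2(x)$}

Let $Y_n=\frac1n\sum_{i=1}^n w(x_i)Z(x_i)$. We compute two covariances, the first from (\ref{cov}) and the independence of the noise, the second from (\ref{normal}):
\begin{displaymath}
\E\big[R\,(Z(x)-Y)\big]=\tau w(x)-\tau\sum_{i=1}^n a_iw(x_i),\qquad
\E[R\,Y_n]=\tau\sum_{i=1}^n a_iw(x_i).
\end{displaymath}
When we add them, the weights $a_i$ cancel. As $\E[RZ(x)]=\sigma_n^2(x)$ and $\tau w(x)=\sigma_\infty^2(x)$, what remains is the identity (\ref{identity}). By the Cauchy-Schwarz inequality and $\E[R^2]\leq k(x,x)$:
\begin{equation}\label{bound}
\big|\sigma_n^2(x)-\sigma_\infty^2(x)\big|\leq\sqrt{k(x,x)\,v_n},\qquad v_n=\E\big[(Y-Y_n)^2\big].
\end{equation}

\subsection{Proof of Theorem \ref{theo1}: the law of large numbers}

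For almost every $\xi$, the function $wZ$ is $\mu$-integrable, so the strong law of large numbers gives $Y_n\to Y$ for almost every design. By Fubini's theorem, for almost every design we have $Y_n\to Y$ for almost every $\xi$. Fix such a design. Then $Y-Y_n$ is a convergent series in the $\xi_p$ with non-random coefficients, so it has law $\mathcal N(0,v_n)$. By dominated convergence:
\begin{displaymath}
e^{-v_n/2}=\E\big[\cos(Y-Y_n)\big]\stackrel{n\to\infty}{\longrightarrow}1.
\end{displaymath}
Thus $v_n\to0$, and (\ref{bound}) gives (\ref{limit}). $\blacksquare$

\end{document}
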